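# Doubly Adaptive Quantization for Federated Aggregation: The Minimum Uplink Energy in the Many-Client, High-Rate Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated learning (FL) saves energy by adapting quantization levels to the training stage and to the dataset sizes. Existing rules tune a fixed quantizer, and they disagree on the direction of both adaptations. This paper optimizes one round of aggregation over all codes, given norm bounds on the weighted local gradients and on their sum. We work in high dimension, with many clients of which none dominates the energy cost, and with many bits per transmitted coordinate. In this limit we determine the minimum cost-weighted average level up to a vanishing additive term. The result allows unequal datasets and channels, any finite heterogeneity, and any relative error that is not exponentially small. The cost of a client is governed by the smaller of its own norm bound and that of the sum. Unlimited interaction saves at most half a bit more. At a small fixed relative error, the resulting level rises during training and then saturates. Under a deadline with adjustable CPU frequencies, it increases with the dataset size only before saturation, and only if transmit power exceeds CPU power.

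## I. Introduction

In each round of FL, battery-powered clients upload high-dimensional updates, of which the server needs only the sum. This task changes during training. The global gradient tends to zero, while the gradients of clients with different data do not. The server must therefore recover a shrinking sum from large terms that nearly cancel.

Han *et al.* [1] asked how the bits should be distributed over rounds and over clients with different dataset sizes so as to minimize energy. They optimized a convergence bound for scalar stochastic rounding, and concluded that the level should grow with time and fall with the dataset size. We ask the same question without fixing the quantizer, which requires a lower bound valid for every code.

### A. Related Works

Adaptive rules point in opposite directions. The level increases over time in [2] and decreases in [3]. Larger datasets receive more bits in [4] and fewer in [1]. None of these works bounds what a different compressor could achieve.

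For distributed mean estimation, order-optimal codes are known when the inputs have bounded norms [5] or lie close together [6]. When only the sum is small, clients can instead upload residues, as in [7]. This idea goes back to Körner and Marton [8]. Krithivasan and Pradhan [9] developed it for Gaussian sources, including mixtures of modular and separate coding. The code used below is a version of theirs.

The difficulty is the converse. For the sum of two positively correlated Gaussian sources, the rate region is known [10]. Cancellation corresponds to negative correlation. There, Wagner [11] obtained constant-gap bounds for two encoders, and Yang and Xiong [12] determined their sum rate within 1.18 bits for all parameters. With $U$ encoders at small error, the cut-set bound falls short of [9] by about $\frac12\log_2U$ bits per encoder.

Our converse uses the auxiliary observations of [10], a covariance inequality from [13], and the relations between entropy, Fisher information and estimation error [14], [15]. It also uses entropy increments of sums, as in [16], and joint mixability [17]. The principle that many players force an additive structure appears, in another setting, in [18].

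### B. Contributions

Let $w_i$ be the aggregation weight of client $i$. Let $G_i$ and $G$ bound the local and global gradient norms, let $\lambda_i$ be the normalized energy per bit, and let $\delta$ be the squared error relative to $G^2$. All results let the dimension tend to infinity first and assume many clients and high rates (Assumption 1).

- **Minimum energy.** For $\delta$ below an explicit threshold, the levels
$$q_i=\log_2\min\Big\{\frac{w_iG_i}{G},1\Big\}+\frac12\log_2\frac1{\lambda_i\delta}\tag{1}$$
minimize $\sum_i\lambda_iq_i$ among all one-shot codes, up to an additive error. Above the threshold, it is optimal in the same sense to transmit only a fraction of the coordinates. The error vanishes in our limit, provided that $\max_i\lambda_i\ln(1/\delta)\to0$ (Theorem 1).
- **Interaction.** An arbitrary exchange of messages within the round lowers the weighted average level by at most half a bit, plus a vanishing term (Theorem 2).
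- **Deadlines.** At small error, we add the computation energy and latency constraint of [1], without its frequency limits, and find when a larger dataset calls for more bits (Theorem 3 and Remark 2).

Section II gives the model and the code, and Section III proves the limits. Sections IV and V formulate and solve the energy problem. Section VI evaluates the formulas, and Section VII concludes.

## II. Federated Learning with Compressed Aggregation

### A. Federated Learning Process

There are $U$ clients. Client $i$ has $D_i$ samples, weight $w_i=D_i/\sum_jD_j$ and loss $F_i:\mathbb R^Z\to\mathbb R$. The objective is $F=\sum_iw_iF_i$. Round $n$ has three steps.

1. *Broadcasting.* The server announces $\theta^{n-1}$ and the levels. Bounds $\|\nabla F_i(\theta^{n-1})\|\le G_i^n$ and $\|\nabla F(\theta^{n-1})\|\le G^n$ are assumed known.
2. *Local computation and uploading.* Client $i$ encodes $x_i=w_i\nabla F_i(\theta^{n-1})$ in $Zq_i$ bits. We call $q_i$ its *level*.
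3. *Aggregation.* The server estimates $S=\sum_ix_i$ by $\hat S$ and sets $\theta^n=\theta^{n-1}-\hat S/L$.

If $F$ is $L$-smooth and the mean squared error in round $n$ is at most $\delta(G^n)^2$, the usual descent inequality gives
$$\sum_n\mathbb E\|\nabla F(\theta^{n-1})\|^2\le2L\big(F(\theta^0)-\inf F\big)+\delta\sum_n\mathbb E(G^n)^2 .$$
Thus a small constant $\delta$ preserves the rate of gradient descent when $G^n$ tracks the gradient norm. What follows applies equally when $x_i$ is a weighted model increment after several local steps.

We fix a round and multiply all vectors by $\sqrt Z/G$. The inputs are then arbitrary subject to
$$\|x_i\|^2\le ZV_i,\qquad\|S\|^2\le Z,\qquad V_i=(w_iG_i/G)^2>0.\tag{2}$$
The heterogeneity $V_i$ grows as $G$ decays. Throughout, $g_i=\min\{V_i,1\}$.

### B. Quantization Method

All parties share randomness. In a *one-shot code*, each message depends only on this randomness and the sender's input. In an *interactive protocol*, clients write bits on a public board, whose contents determine who writes next. The budget of a client limits the total number of bits it writes, on every input.

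**Definition 1.** Levels $(q_i)$ are *achievable at error $\delta\in(0,1)$* if, for every $\xi>0$ and all large $Z$, some code uses at most $Z(q_i+\xi)$ bits from client $i$ and has $\mathbb E\|\hat S-S\|^2\le Z(\delta+\xi)$ on all inputs satisfying (2). For positive weights $\lambda_i$ with sum one, $R$ is the infimum of $\sum_i\lambda_iq_i$ over levels achievable by one-shot codes. The same infimum for interactive protocols is $R_{\rm int}$.

In our code, a client with $V_i\le1$ describes its own vector, and every other client sends only a residue.

**Lemma 1.** Let $d_i>0$ and $d=\sum_id_i$. One-shot codes achieve, at error $d/(1+d)$, the levels
$$q_i=\tfrac12\log_2\frac{V_i+d_i}{d_i}\quad(V_i\le1),\qquad q_i=\tfrac12\log_2\frac{1+d}{d_i}\quad(V_i>1).$$
For $0<\kappa\le1$, they also achieve the levels $\kappa q_i$ at error $1-\kappa/(1+d)$.

*Proof.* See Appendix A. ∎

## III. Rate Analysis

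This section shows that, with many clients, Lemma 1 is asymptotically optimal.

### A. Assumptions and Definitions

**Assumption 1.** For some $\eta\le\eta_0$, where $\eta_0>0$ is a small absolute constant,
$$\lambda_i\le\eta\quad\text{and}\quad\lambda_i\delta\le\eta V_i\qquad\text{for all }i.$$

The first condition says that no client dominates the cost. The second says that the levels in (1) are high. Together they give $\lambda_i\delta\le\eta g_i$. With equal weights and $V_i$ bounded away from zero, they hold with $\eta=O(1/U)$ for every $\delta$.

**Definition 2.** Put
$$\Lambda(t)=\sum_i\lambda_i\ln\frac{g_i}{\lambda_it},\qquad\Phi=\min_{0<t\le\delta}\ \frac{1-\delta}{1-t}\cdot\frac{\Lambda(t)}{\ln4},$$
and let $a$ be the minimizer.

The derivative of $\Lambda(t)/(1-t)$ has the sign of $\Lambda(t)+1-1/t$, which increases from $-\infty$ on $(0,1)$. Hence $a$ is unique, and
$$a\Lambda(a)\le1-a,\quad\text{with equality if }a<\delta.\tag{3}$$
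Moreover, $a=\delta$ exactly when $\delta(1+\Lambda(\delta))\le1$. In that case $\Phi$ is the weighted average of (1). Assumption 1 gives $\Lambda(a)\ge\ln(1/\eta)$, so $a\le1/\ln(1/\eta)$.

**Definition 3.** Under the law $\mathcal G(V)$, the $Z$ coordinates of $X=(X_1,\dots,X_U)$ are independent copies of $N(0,Q_0^{-1})$, where
$$Q_0=\operatorname{diag}(1/V_i)+\mathbf1\mathbf1^\top,\qquad Q_0^{-1}=\operatorname{diag}(V_i)-\frac{VV^\top}{1+\sum_iV_i}.$$

For a set $B$ of clients, $S_B=\sum_{i\in B}X_i$, and $\lambda_B,g_B,\hat g_B$ also denote sums over $B$. The symbol $\operatorname{mmse}$ is the minimum mean squared error per coordinate, and $N$ is an independent standard Gaussian vector. Outside Appendix A, the constant $C$ and the constants in the $O(\cdot)$ terms of the proofs are absolute.

### B. Results

The first lemma holds for all protocols. It divides the unit uncertainty of the sum among groups of clients, and shows that their errors add.

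**Lemma 2.** Let $X\sim\mathcal G(V)$, and let $\Pi$ be the transcript of a deterministic protocol with $\operatorname{mmse}(S\mid\Pi)\le\delta'<1$. Partition the clients into groups $B$. Choose $0<\hat g_i\le V_i$ and $s_B>0$ with $\sum_Bs_B\le1$. Let $Q$ be block diagonal, with blocks
$$Q_B=\operatorname{diag}(1/\hat g_i)_{i\in B}+\mathbf1\mathbf1^\top/s_B .$$
Then $Q\succeq Q_0$, so $X$ is the sum of a centered Gaussian $\bar X$ and an independent Gaussian with covariance $Q^{-1}$ in each coordinate. The numbers $m_B=\operatorname{mmse}(S_B\mid\bar X,\Pi)$ satisfy $m_B<s_B$ and
$$\sum_B\frac{s_Bm_B}{s_B-m_B}\le d':=\frac{\delta'}{1-\delta'}.$$

*Proof.* See Appendix B. ∎

The next lemma produces the factor $\min\{V_i,1\}$. To the other members of a group, the input of client $i$ is Gaussian noise. If their sum can be separated from such noise, then adding it to that input hides little. Yet, once all messages are known, a typical member contributes almost no entropy to the sum of a large group. The information must therefore be in its message.

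**Lemma 3.** Suppose that, given a random vector $W$, the $X_i$ with $i\in B$ are independent Gaussians with covariances $\hat g_iI$. Let $M_i$ be a function of $X_i$ with at most $2^{Zq_i}$ values, let $M_B=(M_i)_{i\in B}$, and put
$$J_B(s)=\frac{s-\operatorname{mmse}(S_B\mid S_B+\sqrt sN,\ M_B,\ W)}{s^2}.\tag{4}$$
Let $\pi$ be a probability vector on $B$, and let $0<u\le\pi_iz\le\hat g_i$ for all $i\in B$. Then
$$\ln4\sum_{i\in B}\pi_iq_i\ge\int_0^zJ_B+\sum_{i\in B}\pi_i\int_{\pi_iz}^{\hat g_i}J_B-\frac z{\min_i\hat g_i}-\Big(\max_i\pi_i\Big)\ln\Big(1+\frac{\hat g_B}u\Big).\tag{5}$$

*Proof.* See Appendix C. ∎

The last lemma combines the constraints from all divisions $(s_B)$.

**Lemma 4.** Let Assumption 1 hold, and let $d'\ge d:=\delta/(1-\delta)$. For a partition of the clients, let $J_B$ be positive measurable functions on $(0,1]$ such that
$$\sum_B\Big(\frac1{J_B(s_B)}-s_B\Big)\le d'\quad\text{whenever }s_B>0,\ \sum_Bs_B\le1.\tag{6}$$
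Suppose that functions $\omega_B:[0,1]\to[0,2]$, numbers $u_B\in(0,1]$, and a number $\zeta$ below a small absolute constant satisfy:

- (i) $\omega_B=1$ on $[0,u_B]$, and $\lambda_Ba\le\zeta u_B$;
- (ii) $\omega_B(s)/(s+b)^2$ is nonincreasing in $s$ for every $b\in(0,u_B]$;
- (iii) $\sum_B\lambda_B\big[\ln\frac{u_B}{\lambda_Ba}+\int_{u_B}^1\frac{\omega_B(s)}s\,ds\big]$ is within $\zeta$ of $\Lambda(a)$.

Then
$$\sum_B\lambda_B\int_0^1\omega_BJ_B\ \ge\ \frac d{d'}\big(\Phi\ln4-C(a+\zeta)\big).$$

*Proof.* See Appendix D. ∎

**Theorem 1.** Under Assumption 1,
$$\Phi-\varepsilon\le R\le\Phi+\eta,\qquad\varepsilon=C\Big(a+\eta^{1/6}+\max_i\lambda_i\ln\frac1\delta\Big),\tag{7}$$
where $a\le\min\{\delta,1/\ln(1/\eta)\}$. The same bounds hold for Gaussian inputs $\mathcal G(V)$ with average error $\delta$ per coordinate.

*Proof.* For the upper bound, apply Lemma 1 with $d_i=\lambda_ia/(1-a)$ and $\kappa=(1-\delta)/(1-a)$. The error is $\delta$. Before multiplication by $\kappa$, level $i$ is at most
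$$\tfrac12\log_2\Big(1+\frac{g_i}{\lambda_ia}\Big)\le\tfrac12\log_2\frac{g_i}{\lambda_ia}+\eta.\tag{8}$$
For the lower bound, let $(q_i)$ be achievable.

*Step 1: Gaussian inputs.* Draw $X\sim\mathcal G(g)$. Each coordinate of $X_i$ has variance less than $V_i$, and each coordinate of $S$ has variance less than one. Thus (2) holds with probability tending to one. Projecting $\hat S$ onto the ball of radius $\sqrt Z$ does not increase the error under (2), and makes the other inputs contribute $o(Z)$. Fixing the shared randomness, we obtain deterministic encoders with $\operatorname{mmse}(S\mid\Pi)\le\delta'$, where $\Pi=(M_i)_i$.

Here $\delta'>\delta$ and the levels can be taken arbitrarily close to $\delta$ and $q_i$. No parameter chosen below depends on these margins or on $Z$. We suppress the margin in the levels and let $\delta'\downarrow\delta$ at the end.

*Step 2: groups.* Let $k=\lceil\eta^{-1/5}\rceil$ and $\lambda_{\max}=\max_i\lambda_i$. For $j\ge0$, class $j$ consists of the clients with $2^{-j-1}<\lambda_i/\lambda_{\max}\le2^{-j}$. Sort each class by $g_i$ and cut it into consecutive groups of size $k$, the last possibly smaller. For $i\in B$, put
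$$\pi_i=\frac{\lambda_i}{\lambda_B}\ge\frac1{2k},\qquad\rho_B=1-\frac{g_B}{1+\sum_lg_l}\ge\frac1{k+1},\qquad\hat g_i=\rho_Bg_i .$$
By Cauchy–Schwarz, the covariance of $(X_i)_{i\in B}$ dominates $\operatorname{diag}(\hat g_i)$. Hence $(X_i)_{i\in B}$ is a centered Gaussian vector $W$ plus independent Gaussians with covariances $\hat g_iI$. Define $J_B$ by (4) with this $W$.

*Step 3: verification of (6).* Given $(W,S_B+\sqrt{s_B}N)$, the inputs in $B$ are Gaussian with precision $Q_B$. Their conditional mean has the same joint law with these inputs as the $B$-part of $\bar X$ in Lemma 2. In both experiments, revealing the messages restricts this Gaussian to the cell of $M_B$, which depends only on the inputs in $B$. So the mmse in (4) at $s=s_B$ equals $m_B$. Since $1/J_B(s_B)-s_B=s_Bm_B/(s_B-m_B)$, Lemma 2 gives (6).

*Step 4: application of Lemma 3.* Let $\nu_B=\min_{i\in B}\hat g_i$. Take $u_B=\nu_B/(6k^2)$ and $z=\nu_Be^{-\tau}/k$, with $\tau$ uniform on $[0,1]$. Then $u_B\le\pi_iz\le\hat g_i$. Averaged over $\tau$, the integrals in (5) become $\int_0^1\omega_BJ_B$, where
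$$\omega_B(s)=\Pr(z\ge s)+\sum_{i\in B}\pi_i\Pr(\pi_iz<s)\,\mathbb 1\{s\le\hat g_i\}.$$
Multiply (5) by $\lambda_B$ and sum over the groups. The terms $z/\nu_B$ contribute at most $1/k$. For a group in class $j$, the last term contributes at most
$$\lambda_{\max}2^{-j}\Big[\ln(7k^3)+\ln\frac{\max_{i\in B}g_i}{\min_{i\in B}g_i}\Big].$$
Within a class the groups are sorted, and $2^{-j-1}\delta\lambda_{\max}/\eta\le g_i\le1$. The second logarithms therefore sum to at most $\ln\big(2^{j+1}\eta/(\delta\lambda_{\max})\big)$. The factors $\lambda_{\max}2^{-j}$ sum to at most $2/k$ over the full groups, and to at most $2\eta$ over the others. As $\lambda_{\max}\ln(\eta/\lambda_{\max})\le\eta$, we obtain
$$\ln4\sum_i\lambda_iq_i\ge\sum_B\lambda_B\int_0^1\omega_BJ_B-O\Big(\frac{\ln k}k+\lambda_{\max}\ln\frac1\delta\Big).\tag{9}$$

*Step 5: application of Lemma 4.* We check its conditions with $\zeta=O(1/k)$.

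For (i), clearly $\omega_B=1$ on $[0,u_B]$. Also $\lambda_Ba\le2k\eta\min_{i\in B}g_i\le12k^3(k+1)\eta\,u_B$.

For (ii), on $[u_B,\nu_B]$ we have $\omega_B\ge1$. There we also have $\omega_B'\le1/s$ almost everywhere, because $\ln z$ has density at most one. The logarithmic derivative of $\omega_B/(s+b)^2$ is thus at most $1/s-2/(s+b)\le0$. On $[0,u_B]$ and on $[\nu_B/k,1]$, the function $\omega_B$ is itself nonincreasing.

For (iii), the bracket equals $\sum_{i\in B}\pi_i\ln(\hat g_i/(\lambda_ia))$. The weighted sum therefore differs from $\Lambda(a)$ by
$$\sum_B\lambda_B\ln\frac1{\rho_B}\le k\eta\,(k+1)\sum_B(1-\rho_B)\le k(k+1)\eta .$$

Lemma 4 and (9) now give (7).

Finally, $\mathcal G(V)$ is $\mathcal G(g)$ plus an independent Gaussian shift. Fixing this shift extends the lower bound to $\mathcal G(V)$. The upper bound extends because $\mathcal G(V)$ satisfies (2) with probability tending to one and the output can be projected as in Step 1. ∎

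Theorem 1 shows a sharp transition at $V_i=1$. Below it, decoding each client separately is asymptotically optimal. At $V_i=1$, aggregation is already as costly as it is with arbitrarily large heterogeneity. For equal weights, fixed $V_i=V$ and fixed $\delta$, solving (3) gives
$$R=\frac{1-\delta}2\log_2\big(e\min\{V,1\}\,U\ln U\big)+o(1)\qquad(U\to\infty).$$

Lemma 3 uses the one-shot structure. Without it, little is lost.

**Theorem 2.** Under Assumption 1,
$$R_{\rm int}\ge\Phi-\frac12\sum_i\lambda_i\log_2\Big(1+\frac{g_i}{V_i}\Big)-C(a+\eta).$$
The middle term is at most half a bit, and it vanishes as $\min_iV_i\to\infty$.

*Proof.* See Appendix E. ∎

## IV. Problem Formulation

We use the physical model of [1], with unrestricted CPU frequencies.

### A. Communication Model

Client $i$ transmits with power $p$ at rate $v_i$. Its upload takes time $Zq_i/v_i$ and energy $pZq_i/v_i$. With $\lambda_i\propto1/v_i$, the minimum uplink energy per parameter is $R\sum_ip/v_i$, which Theorem 1 evaluates.

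### B. Computation Model

The local computation needs $\gamma D_i$ cycles. At frequency $f_i$ it draws power $\alpha f_i^3$. Under a deadline $T$, the cheapest frequency is $f_i=\gamma D_i/(T-Zq_i/v_i)$. The total energy and its derivative are
$$E_i(q_i)=\frac{pZq_i}{v_i}+\alpha\gamma D_if_i^2,\qquad E_i'(q_i)=\frac Z{v_i}\big(p+2\alpha f_i^3\big).$$
We regard $E_i$ as a given cost of the level. It is increasing and convex on $[0,v_iT/Z)$, and infinite beyond.

### C. Optimization Problem

The energy problem over all one-shot codes is
$$\textbf{P1:}\quad\min\sum_iE_i(q_i)\quad\text{s.t. }(q_i)\text{ is achievable at error }\delta .$$

## V. Problem Solution

At small error, Theorem 1 reduces **P1** to the convex program
$$\textbf{P2:}\quad\min\sum_iE_i(q_i)\quad\text{s.t. }\sum_i\min\{V_i,1\}\,4^{-q_i}\le\delta .$$

**Theorem 3.** Let $q^*$ solve **P2**. Put $c_i=E_i'(q_i^*)$ and $\lambda_i=c_i/\sum_jc_j$. Suppose that $\lambda_i\le\eta$ and $4^{-q_i^*}\le\eta$ for all $i$, with $\eta\le\eta_0$, and that $\delta(1+\ln4\sum_i\lambda_iq_i^*)\le1$. Then the levels $q_i^*+\eta$ are achievable. With $\varepsilon$ as in (7), every feasible point of **P1** satisfies
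$$\sum_iE_i(q_i)\ge\sum_iE_i(q_i^*)-\varepsilon\sum_ic_i .$$

*Proof.* All $q_i^*$ are positive, so the constraint of **P2** is active. The Karush–Kuhn–Tucker conditions give
$$g_i4^{-q_i^*}=\lambda_i\delta,\tag{10}$$
which is (1). Hence Assumption 1 holds, $a=\delta$, and $\Phi=\sum_i\lambda_iq_i^*$. Achievability follows from (8). By convexity, $\sum_iE_i(q_i)\ge\sum_iE_i(q_i^*)+\sum_ic_i(q_i-q_i^*)$. Theorem 1 bounds the last sum below by $-\varepsilon\sum_ic_i$. ∎

Within the range of Theorem 3, the allocation (10) has the following two properties.

***Remark 1 (training process).*** Hold $G_i$ and $\lambda_i$ fixed. At fixed relative error, $q_i^*$ gains one bit each time $G$ halves, until $G=w_iG_i$, and is constant afterwards. At fixed absolute error $\delta G^2$, it is constant until that point and then loses one bit per halving. Rising and falling schedules thus correspond to different accuracy requirements.

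***Remark 2 (dataset size).*** Among clients with equal $v_i$ and $G_i$, (10) says that $\ln g_i-q_i\ln4-\ln(p+2\alpha f_i^3)$ is constant. This expression decreases in $q_i$. For $V_i\ne1$, its partial derivative in $\ln D_i$ is
$$2\cdot\mathbb 1\{V_i<1\}-\frac{6\alpha f_i^3}{p+2\alpha f_i^3}.$$
Therefore $q_i^*$ increases with $D_i$ exactly when $V_i<1$ and $p>\alpha f_i^3$. This is the direction chosen in [4]. When $V_i>1$, or when CPU power exceeds transmit power, the level decreases with $D_i$, as in [1].

## VI. Numerical Illustration

Table I evaluates the formulas for $U=1024$ identical clients and $\delta=1/64$. The cut-set bound reveals all other Gaussian inputs to the server, and equals the positive part of $\frac12\log_2\frac V{(1+V)\delta}$. The constants in Theorem 1 have not been optimized, so the table illustrates the limit and does not certify the gap at this $U$.

**Table I. Bits per coordinate and per client**

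| $w_iG_i/G$ | 1/8 | 1/2 | 1 | 4 | 32 |
|---|---|---|---|---|---|
| Separate coding | 5.0 | 7.0 | 8.0 | 10.0 | 13.0 |
| Modular coding | 8.0 | 8.0 | 8.0 | 8.0 | 8.0 |
| $\Phi$ | 5.0 | 7.0 | 8.0 | 8.0 | 8.0 |
| Cut-set bound | 0 | 1.8 | 2.5 | 3.0 | 3.0 |

With the values $p=0.2$ W and $\alpha=10^{-26}$ of [1], the crossover in Remark 2 occurs at about 270 MHz, inside the frequency range considered there.

## VII. Conclusion

We have determined the minimum uplink energy of one-shot federated aggregation in the high-dimensional, many-client, high-rate limit. The answer depends on the training stage and the dataset sizes through $\min\{w_iG_i/G,1\}$, and interaction can improve it by at most half a bit.

The bounds concern a round in which only (2) is known. They do not cover algorithms that exploit similarity between rounds or avoid estimating the aggregate. Other open questions are the low-rate regime, the remaining half bit for interactive protocols, and efficient codes that attain the limit.

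## Appendix

### A. Proof of Lemma 1

We implement the scheme of [9] by linear hashing, and analyze it in the manner of [19]. Constants here may depend on $U$, $V_i$ and $d_i$.

Fix a small $\beta>0$. Let $\mathcal B(r)$ be the set of points of $\beta\mathbb Z^Z$ with norm at most $r\sqrt Z$. A comparison of volumes gives
$$\tfrac1Z\log_2|\mathcal B(r)|=\tfrac12\log_2(2\pi er^2/\beta^2)+O(\beta)+o(1).\tag{11}$$

In an *ideal experiment*, client $i$ rounds $x_i$ to the grid and adds an independent uniform point $e_i\in\mathcal B(\sqrt{d_i})$, obtaining $y_i$. By symmetry, $e_i$ is centered and has covariance at most $d_iI$. Cross terms in squared norms therefore have standard deviation $O(\sqrt Z)$. With probability $1-o(1)$, uniformly over (2),
$$y_i\in\mathcal B_i:=\mathcal B\big(\sqrt{V_i+d_i}+\beta\big),\qquad\sum_iy_i\in\mathcal B_0:=\mathcal B\big(\sqrt{1+d}+U\beta\big).$$

Choose a prime $P$, with $\log P=O(\log Z)$, such that reduction modulo $P$ in grid units is injective on all these balls. Let $H$ be a shared uniform matrix over $\mathbb F_P$, and let $H_m$ consist of its first $m$ rows. Two distinct points of a ball collide under $H_m$ with probability $P^{-m}$.

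Let $m_i$ be the largest integer with $P^{m_i}\le2^{-\beta Z}|\mathcal B(\sqrt{d_i})|$. Let $m_i^+$ be the smallest integer with $P^{m_i^+}\ge2^{\beta Z}|\mathcal B_i|$ if $V_i\le1$, and with $P^{m_i^+}\ge2^{\beta Z}|\mathcal B_0|$ otherwise.

Given all $H_{m_i^+}y_i$, the server first finds $y_i$ in $\mathcal B_i$ for each client with $V_i\le1$. If other clients remain, it computes the hash of $\sum_iy_i$ by linearity and searches $\mathcal B_0$. By a union bound, it succeeds with probability $1-o(1)$. It outputs $\sum_iy_i/(1+d)$, projected onto the ball of radius $\sqrt Z$, or zero if a search fails. The error per coordinate is at most
$$\frac{d^2+d}{(1+d)^2}+O(\beta)+o(1)=\frac d{1+d}+O(\beta)+o(1).$$

In the *actual code*, a uniform string $\sigma_i\in\mathbb F_P^{m_i}$ is shared. Client $i$ draws $e_i$ uniformly subject to $H_{m_i}y_i=\sigma_i$, taking $e_i=0$ if there is no solution. It uploads only the remaining $m_i^+-m_i$ symbols.

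By the leftover hash lemma [20], the ideal pair $(H,H_{m_i}y_i)$ is within $\frac12\big(P^{m_i}/|\mathcal B(\sqrt{d_i})|\big)^{1/2}\le2^{-\beta Z/2}$ of $(H,\sigma_i)$ in total variation. Given $H$, the clients are independent. So the two experiments are within $U2^{-\beta Z/2}$ of each other, and their errors per coordinate differ by $o(1)$. Now (11) gives the stated levels as $\beta\to0$.

For $\kappa<1$, apply a shared uniformly random rotation, code the first $\lfloor\kappa Z\rfloor$ coordinates, and estimate the rest by zero. With probability $1-o(1)$, each of $x_1,\dots,x_U,S$ has a fraction $\kappa+o(1)$ of its squared norm on these coordinates. An arbitrarily small rescaling then restores (2) there. The error is $1-\kappa+\kappa d/(1+d)$, as claimed. ∎

### B. Proof of Lemma 2

Put $\Psi=Q-Q_0$. For $y\in\mathbb R^U$ with group sums $y_B$,
$$y^\top\Psi y\ge\sum_B\frac{y_B^2}{s_B}-\Big(\sum_By_B\Big)^2\ge0,\tag{12}$$
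by Cauchy–Schwarz. We may realize $\bar X$ coordinatewise as $Q^{-1}(\Psi X+\Psi^{1/2}N)$. This is the conditional mean of $X$ given the observation in parentheses, and the conditional precision is $Q$.

Let $\Gamma$ and $\Gamma'$ be the $U\times U$ error covariances of $X$ given $\Pi$ and given $(\bar X,\Pi)$, averaged over the coordinates. Both are positive definite, because the conditional laws have densities. Estimating $X-\mathbb E[X\mid\Pi]$ linearly from $Q\bar X-\Psi\,\mathbb E[X\mid\Pi]$ leaves error covariance $(\Gamma^{-1}+\Psi)^{-1}$. Hence, as in [13],
$$\Gamma'^{-1}\succeq\Gamma^{-1}+\Psi.\tag{13}$$

The inputs that produce a given transcript form a product set. The groups are independent given $\bar X$, so they remain independent given $(\bar X,\Pi)$. Thus $\Gamma'$ is block diagonal, and $\mathbf1^\top\Gamma_B'\mathbf1=m_B\le(1/\hat g_B+1/s_B)^{-1}<s_B$.

Put $d_B=(1/m_B-1/s_B)^{-1}$ and $t_B=d_B/\sum_{B'}d_{B'}$. Let $y$ have blocks $t_B\Gamma_B'\mathbf1/m_B$. Its group sums are $t_B$, and $y^\top\Gamma^{-1}y\ge1/(\mathbf1^\top\Gamma\mathbf1)\ge1/\delta'$. Testing (13) on $y$ and using (12), we find
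$$\frac1{\sum_Bd_B}=\sum_Bt_B^2\Big(\frac1{m_B}-\frac1{s_B}\Big)\ge\frac1{\delta'}-1 .\qquad∎$$

### C. Proof of Lemma 3

For $A\subseteq B$, put $h_A(s)=\frac2Zh(S_A+\sqrt sN\mid M_A,W)$, in nats. By de Bruijn's identity, $J_A=h_A'$ is the average conditional Fisher information per coordinate. For $A=B$ it agrees with (4) [14], [15].

Given $(M_B,W)$, the inputs are independent. Adding an independent vector cannot increase Fisher information, and Stam's inequality applies [15]. Therefore
$$J_{A'}\le J_A\quad(A\subseteq A'),\qquad J_B(s)\le\sum_i\pi_i^2J_{\{i\}}(\pi_is).\tag{14}$$

Let $u_i=\pi_iz$, and put
$$I_i(s)=\tfrac2ZI(X_i+\sqrt sN;M_i\mid W)=\ln\big(2\pi e(\hat g_i+s)\big)-h_{\{i\}}(s).$$
We have $I_i(s)\le q_i\ln4$ for all $s>0$. Integrating $I_i'$ and letting $s\downarrow0$ gives
$$q_i\ln4\ge I_i(u_i)+\int_0^{u_i}J_{\{i\}}-\ln(1+u_i/\hat g_i).\tag{15}$$

Order $B$, and let $A$ be the set of predecessors of $i$. Given $W$, the pair $(S_A,M_A)$ is independent of $(X_i,M_i,N)$, and $X_i+\sqrt{u_i}N$ is Gaussian with covariance $(\hat g_i+u_i)I$. By data processing,
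$$I_i(u_i)\ge\tfrac2ZI(S_A+X_i+\sqrt{u_i}N;M_i\mid M_A,W)=h_A(\hat g_i+u_i)-h_{A\cup\{i\}}(u_i).$$
Put $\Delta_i=h_{A\cup\{i\}}-h_A$. This function is nonnegative, and it is nonincreasing by (14). Since $J_A\ge J_B\ge0$,
$$I_i(u_i)\ge\int_{u_i}^{\hat g_i}J_B-\Delta_i(u).\tag{16}$$
The increments telescope, and the Gaussian maximum-entropy bound gives
$$\sum_{i\in B}\Delta_i(u)=h_B(u)-h_\emptyset(u)\le\ln(1+\hat g_B/u).$$
Finally, (14) yields
$$\sum_i\pi_i\int_0^{\pi_iz}J_{\{i\}}=\int_0^z\sum_i\pi_i^2J_{\{i\}}(\pi_is)\,ds\ge\int_0^zJ_B .$$
Substituting (16) into (15) and averaging with the weights $\pi_i$ proves (5). ∎

### D. Proof of Lemma 4

We use a theorem of Wang and Wang [17]. *Finitely many distributions with nonincreasing densities on intervals $[0,l_j]$, and with means $\mu_j$, admit a coupling with constant sum if and only if*
$$\max_jl_j\le\sum_j\mu_j\le\sum_jl_j-\max_jl_j .$$
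It follows that nonincreasing densities on $[0,1]$ with total mean $\mu\le1$ admit a coupling with sum at most one. Indeed, if $\mu<1$, adjoin two uniform laws on $[0,1-\mu]$. The total mean is then one, and $l_j\ge2\mu_j$ gives $\sum_jl_j\ge2$.

For $t\in[a,2a]$, let $b_B>0$ be the unique number for which
$$\varphi_B(s)=\frac{\lambda_Bt\,\omega_B(s)}{(s+b_B)^2}$$
is a probability density on $[0,1]$. It depends continuously on $t$. Since $\omega_B=1$ on $[0,u_B]$ and $|\omega_B-1|\le1$, we have $|1/(\lambda_Bt)-1/b_B|\le1/u_B$. By (i),
$$b_B=\lambda_Bt(1+O(\zeta))=O(\zeta u_B).$$
In particular, $\varphi_B$ is nonincreasing by (ii). Condition (iii) gives
$$A:=\sum_B\lambda_B\int_0^1\frac{\omega_B(s)}{s+b_B}\,ds=\Lambda(t)+O(\zeta).$$
The total mean of the densities $\varphi_B$ is
$$\mu(t)=tA-\sum_Bb_B=t\big(A-1+O(\zeta)\big).\tag{17}$$

If $\mu(t)\le1$, draw $(s_B)$ from the coupling above and average (6). This gives $\sum_B\int\varphi_B/J_B\le d'+\mu(t)$. By Cauchy–Schwarz,
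$$\sum_B\lambda_B\int\omega_BJ_B\ \ge\ \frac{tA^2}{d'+\mu(t)}\ \ge\ \frac d{d'}\cdot\frac{tA^2}{d+\mu(t)}.\tag{18}$$
By (3) and (17), $\mu(a)\le1$. Recall also that $a\le1/\ln(1/\eta_0)$ is small.

*Case 1: $a=\delta$.* Take $t=a$. Then $d=a+O(a^2)$, so $d+\mu(a)=a(A+O(a+\zeta))$. The last fraction in (18) is at least $\Lambda(a)-O(a+\zeta)$, and $\Lambda(a)=\Phi\ln4$.

*Case 2: $a<\delta$.* Now $\Lambda(a)=1/a-1$ and $\Phi\ln4=(1-\delta)/a$. By (17),
$$\mu(a+4a^2)=(1+4a)\big(1-2a-a\ln(1+4a)+O(a\zeta)\big)\ge(1+4a)(1-3a)\ge1.$$
Choose $t\in[a,a+4a^2]$ with $\mu(t)=1$. Then $tA=1+t(1+O(\zeta))$, and so
$$tA^2=A+tA(1+O(\zeta))\ge\Lambda(t)+1-O(\zeta)\ge\frac1a-O(a+\zeta).$$
Since $d+1=1/(1-\delta)$, inequality (18) gives the claim. ∎

### E. Proof of Theorem 2

Step 1 of the proof of Theorem 1, with $X\sim\mathcal G(V)$, gives a deterministic protocol with error $\delta'$. Write $X_{-i}$ for the inputs other than $X_i$. For $0<s\le1$, put
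$$m_i(s)=\operatorname{mmse}\big(X_i\mid X_{-i},\ \sqrt{1/s-1}\,X_i+N,\ \Pi\big),\qquad J_i(s)=\frac{s-m_i(s)}{s^2}.$$

Before $\Pi$ is revealed, $X_i$ is conditionally Gaussian with variance $(1/V_i+1/s)^{-1}$. Its deviation from the conditional mean is uncorrelated with that mean and with $X_{-i}$. The same is true of $X_i-\bar X_i$ in Lemma 2, applied with singleton groups, $\hat g_i=V_i$ and $s_{\{i\}}=s$. So the conditional mean has the same joint law with all of $X$, and hence with $\Pi$, in the two experiments. In both, revealing $\Pi$ restricts the Gaussian to the $i$th factor of a product set. Thus $m_i(s)$ is the error in Lemma 2, and (6) holds.

Given $X_{-i}$, at most $2^{Zq_i}$ transcripts are possible. Apply the identity between mutual information and mmse [14] with and without conditioning on $\Pi$, and subtract. This yields
$$q_i\ln4\ge\int_0^1\Big(\frac{sV_i}{s+V_i}-m_i(s)\Big)\frac{ds}{s^2}=\int_0^1\Big(J_i(s)-\frac1{s+V_i}\Big)ds .$$
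The integrand is nonnegative, so $q_i\ln4\ge\int_0^{g_i}J_i-\ln(1+g_i/V_i)$. Apply Lemma 4 with $\omega_{\{i\}}=\mathbb 1_{[0,g_i]}$, $u_{\{i\}}=g_i$ and $\zeta=\eta$, and let $\delta'\downarrow\delta$. ∎
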